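# Refinement of MDPs with a Single Qualitative Quantifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite Markov decision processes (MDPs) with separate controlled and probabilistic states, and qualitative pCTL$^*$ in positive normal form. Its two path quantifiers assert that some strategy ensures a property almost-surely, or with positive probability. Chatterjee, Chmelík and Daca showed that the refinement relation induced by this logic is computable in quadratic time. We ask what the relation becomes when only one quantifier is used, and show that for either quantifier it is undecidable. For the CTL-like fragments both relations are coNP-complete. If path formulas are strengthened to Büchi automata, the positive-probability relation remains undecidable, but the almost-sure relation becomes decidable: we characterize it by a new simulation and prove it EXPTIME-complete. The same results hold for the induced equivalences.

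## 1 Introduction

**Qualitative refinement of MDPs.** A logic induces a refinement relation: $s\preccurlyeq t$ if every formula true in $s$ is true in $t$. Chatterjee, Chmelík and Daca [6] studied this relation for QCTL$^*$, the fragment of pCTL$^*$ with the path quantifiers $\langle\mathsf{Almost}\rangle$ and $\langle\mathsf{Positive}\rangle$. They identified it with *combined simulation*, which imposes at every step the conditions of both simulation and alternating simulation [1].

**A single quantifier.** For games, the picture in [6] has three parts. The quantifier $\langle\!\langle1\rangle\!\rangle$ alone induces alternating simulation, $\langle\!\langle1,2\rangle\!\rangle$ alone induces simulation, and together they induce combined simulation. For MDPs only the counterpart of the third statement is given. However, many specifications speak only of probability 1, and for them combined simulation rejects correct refinements. We therefore ask which relations are induced by $\langle\mathsf{Almost}\rangle$ alone and by $\langle\mathsf{Positive}\rangle$ alone.

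**Our contributions.** We consider QCTL, QCTL$^*$, and the extension QCTL$^\omega$ whose path formulas are Büchi automata. As in [6], negation applies only to atomic propositions, and a proposition tells controlled states from probabilistic ones.

**Theorem 1.** *Deciding the induced refinement relation between two states of a finite MDP has the following complexity. The same holds for the induced equivalence.*

| Quantifiers | QCTL | QCTL$^*$ | QCTL$^\omega$ |
|---|---|---|---|
| both | quadratic [6] | quadratic [6] | quadratic |
| $\langle\mathsf{Almost}\rangle$ only | coNP-complete | undecidable | EXPTIME-complete |
| $\langle\mathsf{Positive}\rangle$ only | coNP-complete | undecidable | undecidable |

The last two rows are our contribution. The main steps are as follows.

1. We introduce *almost-sure simulation* and show that it captures the almost-sure fragment of QCTL$^\omega$. It is coarser than combined simulation. It can be computed in time polynomial in the refining MDP and exponential only in the specification.
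2. We show that the weaker almost-sure fragment of QCTL$^*$ induces an undecidable relation. Nested formulas act as predicates that cannot be negated, and this lets us encode definability in negation-free first-order logic.
3. For $\langle\mathsf{Positive}\rangle$ we give a different reduction, directly from Turing machines. It shows that no decidable relation lies between those induced by the QCTL$^\omega$ and QCTL$^*$ fragments.

**Related works.** Qualitative logics closed under negation, and their equivalences, were studied in [7]. To our knowledge the single-quantifier relations have not been considered. Trace refinement of MDPs is undecidable [8], but that result depends on the values of the probabilities, whereas our relations depend only on the graph. The closest non-probabilistic analogues are the logical relations on fair transition systems [2,12], where the simulation for fair universal CTL$^*$ is PSPACE-complete [12]. Automata as path formulas for MDPs appear in [4].

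The repeated-attempts argument in Lemma 3 is familiar from good-for-MDPs automata [9,14]. Our first undecidability proof uses theorems of Kuperberg [10] and of Kuperberg and Moreau [11]. The second borrows from [10] the idea of superposing consecutive machine configurations, and is related in spirit to games between several imperfectly informed players [13].

**Organization of the paper.** Section 2 gives the definitions and Section 3 the upper bounds. Section 4 describes how MDPs write words. Sections 5 and 6 prove the lower bounds for the two quantifiers, and Section 7 treats equivalences.

## 2 MDPs and Single-Quantifier Logics

### 2.1 MDPs and Simulations

**MDPs.** An MDP has a finite set $S$ of states, partitioned into Player-1 states $S_1$ and probabilistic states $S_P$, and labeled by atomic propositions. The proposition $\mathsf{turn}$ holds exactly on $S_1$. The logics do not mention actions, so we record only the non-empty set $E(s)$ of successors of $s$. In $S_1$ Player 1 chooses the successor. In $S_P$ it is drawn from a distribution with support $E(s)$.

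A *play* is an infinite path. A *strategy* $\sigma$ maps each finite path ending in $S_1$ to a successor. A *$\sigma$-path* is a finite path consistent with $\sigma$; it has positive probability under $\sigma$. Two MDPs are compared through their disjoint union.

**Simulations.** Let $R\subseteq S\times S$ relate only equally labeled states. For $(s,t)\in R$ consider two conditions.

- *Forth:* for every $s'\in E(s)$ there is $t'\in E(t)$ with $s'Rt'$.
- *Back:* for every $t'\in E(t)$ there is $s'\in E(s)$ with $s'Rt'$.

The relation $R$ is a *simulation* if all its pairs satisfy Forth. It is an *alternating simulation* if its Player-1 pairs satisfy Forth and its probabilistic pairs satisfy Back. It is a *combined simulation* if it is both. We extend $R$ position-wise to paths of equal length, and say that $\eta'$ *matches* $\eta$ if $\eta R\eta'$.

### 2.2 Logics

**Syntax and semantics.** State formulas are

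$$\psi::=q\mid\neg q\mid\psi\vee\psi\mid\psi\wedge\psi\mid\langle\mathsf{Almost}\rangle\varphi\mid\langle\mathsf{Positive}\rangle\varphi .$$

The last two hold if some strategy gives the path formula $\varphi$ probability 1, respectively positive probability. The logics differ in their path formulas.

- QCTL allows $\bigcirc\psi$, $\psi\,\mathcal U\psi$ and $\psi\,\mathcal W\psi$ (next, until, weak until).
- QCTL$^*$ closes the state formulas under $\vee,\wedge,\bigcirc,\mathcal U,\mathcal W$.
- QCTL$^\omega$ allows nondeterministic Büchi automata whose transitions are guarded by state formulas. A play $s_0s_1\cdots$ satisfies the automaton if there is an accepting run whose $i$-th guard holds in $s_i$ for all $i$.

We use $\Diamond$ and $\Box$ as usual. The tableau translation of LTL introduces no negations, so each logic contains the previous one.

**Logical relations.** We write $\preccurlyeq_A$, $\preccurlyeq_A^*$, $\preccurlyeq_A^\omega$ for the relations induced by the fragments of these three logics that use only $\langle\mathsf{Almost}\rangle$. The relations $\preccurlyeq_P$, $\preccurlyeq_P^*$, $\preccurlyeq_P^\omega$ are defined likewise for $\langle\mathsf{Positive}\rangle$. For either subscript, ${\preccurlyeq^\omega}\subseteq{\preccurlyeq^*}\subseteq{\preccurlyeq}$.

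A state formula is *$R$-closed* if it holds in $t$ whenever it holds in some $s$ with $sRt$. A path formula is *$R$-monotone* if all its state subformulas are $R$-closed. If such a formula holds on a play, it holds on every matching play. Structural induction gives the following principle.

**Lemma 1.** *Fix one of the logics or fragments, and let $R$ relate only equally labeled states. Suppose that $\mathrm{PQ}(\varphi)$ is $R$-closed for each of its quantifiers $\mathrm{PQ}$ and each of its $R$-monotone path formulas $\varphi$. Then $R$ is contained in the induced relation.*

*Example 1.* Take four probabilistic states with $E(g)=\{g\}$, $E(t)=\{t\}$, $E(s)=\{s,g\}$ and $E(u)=\{t,g\}$, where only $g$ is labeled $q$.

- The relation $\{(s,t)\}$ is an alternating simulation, but $\langle\mathsf{Almost}\rangle\Diamond q$ shows $s\not\preccurlyeq_At$.
- The relation $\{(t,s)\}$ is a simulation, but $\langle\mathsf{Positive}\rangle\Box\neg q$ shows $t\not\preccurlyeq_Ps$.
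- The play $ut^\omega$ has positive probability, so Lemma 1 gives $u\preccurlyeq_A^\omega t$ and $t\preccurlyeq_P^\omega u$. Neither pair belongs to a combined simulation. ∎

**Strategy chains.** A *strategy chain* is a finite Markov chain $C$ with a projection $\pi:C\to S$ such that:

- if $\pi(c)\in S_1$, then $c$ has one successor, which projects into $E(\pi(c))$;
- if $\pi(c)\in S_P$, then $\pi$ maps the successors of $c$ bijectively onto $E(\pi(c))$, preserving probabilities.

Each $c\in C$ defines a strategy $\sigma_c$ from $\pi(c)$.

**Lemma 2.** *Let $s\models\mathrm{PQ}(\varphi)$. There are a strategy chain $C$, a state $c_0$ over $s$, and $F\subseteq C$ such that every path from $c_0$ that visits $F$ infinitely often projects to a play satisfying $\varphi$. For $\langle\mathsf{Almost}\rangle$, the set $F$ is reachable from every state of $C$. For $\langle\mathsf{Positive}\rangle$, it meets a bottom strongly connected component (BSCC) reachable from $c_0$.*

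*Proof.* Take the product of the MDP with a deterministic parity automaton for $\varphi$ over the alphabet $S$, and fix an optimal memoryless strategy (see [3]). Let $C$ be the reachable part of the resulting chain. In each BSCC whose least priority is even, put the states of that priority into $F$. ∎

## 3 Characterization and Computation of the Relations

### 3.1 Almost-Sure Simulation

An *almost-sure simulation* is an alternating simulation $R$ in which every pair $(s,t)$ satisfies one more condition.

- *Progress:* under every strategy from $s$, with positive probability all finite prefixes of the play are matched by paths from $t$.

The matching paths may resolve the probabilistic choices from $t$ favorably, and may look ahead. The next lemma shows that they nevertheless yield a strategy.

**Lemma 3.** *Let $R$ be an almost-sure simulation, $C$ a strategy chain, and $F\subseteq C$ a set reachable from every state of $C$. If $\pi(c_0)Rt$, then under some strategy from $t$ almost every play matches the projection of a path from $c_0$ that visits $F$ infinitely often.*

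*Proof.* Consider the graph on the pairs $(c,u)$ with $\pi(c)Ru$, where an edge advances both components by one step. From $c$, the chain visits $F$ infinitely often almost-surely. Hence Progress, applied to $\sigma_c$, gives a path of length at least 1 from $(c,u)$ to $F\times S$. Let $\mathrm{next}(c,u)$ be the second pair on a shortest such path.

The strategy keeps $c$ as its memory. If $u\in S_1$, it moves to $\mathrm{next}(c,u)$. If $u\in S_P$ and $u'$ is drawn, it updates to $\mathrm{next}(c,u)$ when $u'$ is the second component of that pair. Otherwise it uses Back to choose a successor $c'$ of $c$ with $\pi(c')Ru'$.

In the resulting finite Markov chain every $\mathrm{next}$-edge has positive probability. So $F\times S$ is reachable from every pair, and is visited infinitely often almost-surely. The sequence of memory values is the required path. ∎

**Subset construction.** Given $R$, define an MDP $G_R$ on $S\times2^S$. The first component behaves as in the original MDP. When it moves to $x'$, the second component $Y$ becomes
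$$\{y'\mid x'Ry'\text{ and }y'\in E(y)\text{ for some }y\in Y\}.$$
For $sRt$, a finite path from $s$ has no match from $t$ iff it leads from $(s,\{t\})$ to $S\times\{\emptyset\}$. Thus Progress fails iff Player 1 can reach $S\times\{\emptyset\}$ almost-surely from $(s,\{t\})$.

**Theorem 2.** *The relation $\preccurlyeq_A^\omega$ is the largest almost-sure simulation.*

*Proof.* *First implication.* Let $R$ be an almost-sure simulation. By Lemmas 2 and 3, $\langle\mathsf{Almost}\rangle\varphi$ is $R$-closed whenever $\varphi$ is $R$-monotone. Lemma 1 gives $R\subseteq{\preccurlyeq_A^\omega}$.

*Second implication.* Let $R={\preccurlyeq_A^\omega}$. As $S$ is finite, for each state $x$ a conjunction $\chi_x$ of distinguishing formulas defines $\{y\mid xRy\}$. Let $sRt$. The literals show that $s$ and $t$ are equally labeled. If $s\in S_1$, the formulas $\langle\mathsf{Almost}\rangle{\bigcirc}\chi_{s'}$ for $s'\in E(s)$ give Forth. If $s\in S_P$, the formula $\langle\mathsf{Almost}\rangle{\bigcirc}\bigvee_{s'\in E(s)}\chi_{s'}$ gives Back.

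For Progress, let $\varphi$ be the automaton that guesses a path of $G_R$ from $(s,\{t\})$ to $S\times\{\emptyset\}$, checks $\chi_x$ whenever it guesses a state $(x,Y)$, and afterwards accepts everything. A play satisfies $\varphi$ iff one of its prefixes matches a path from $s$ that has no match from $t$. So no play from $t$ satisfies $\varphi$. If Progress failed, then $s\models\langle\mathsf{Almost}\rangle\varphi$ because $R$ is reflexive. This contradicts $sRt$. ∎

**Theorem 3.** *For MDPs $G,G'$ with state sets $S,S'$, the relation ${\preccurlyeq_A^\omega}\cap(S\times S')$ is computable in time $\mathrm{poly}(|G|,|G'|)\cdot2^{O(|S'|)}$.*

*Proof.* Forth, Back and Progress are monotone in $R$, and for a pair in $S\times S'$ they refer only to pairs in $S\times S'$. Start with all equally labeled pairs and delete violating pairs until none remains. There are at most $|S||S'|$ deletions. Each check of Progress is an almost-sure reachability problem on $|S|2^{|S'|}$ states, which takes polynomial time in that MDP [3]. ∎

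Lemma 3 also extends the result of [6] to automata.

**Proposition 1.** *With both quantifiers, QCTL$^\omega$ induces the largest combined simulation.*

*Proof.* By Forth, a combined simulation $R$ matches every path, so it is an almost-sure simulation. This handles $\langle\mathsf{Almost}\rangle$ in Lemma 1. For $\langle\mathsf{Positive}\rangle$, take the BSCC $B$ of Lemma 2. Match a path into $B$, which succeeds with positive probability, and then apply Lemma 3 to $B$ and $F\cap B$. The converse inclusion holds already for QCTL [6]. ∎

### 3.2 The QCTL Fragments

**Proposition 2.** *The relations $\preccurlyeq_A$ and $\preccurlyeq_P$ are in coNP.*

*Proof.* We build a list of formulas, starting with the literals. Let $R$ be the preorder induced by the current list. Every $R$-closed formula is equivalent on the given MDP to a disjunction of at most $|S|$ conjunctions of listed formulas.

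If $R$ is not yet the induced relation, take a smallest formula that is not $R$-closed. It applies the quantifier and one temporal operator to $R$-closed formulas. Replace these by equivalent disjunctions and append the result to the list. This shrinks $R$, so the process stops within $|S|^2$ steps. Hence unrelated states are distinguished by a formula of polynomial size as a DAG. Such a formula can be guessed and evaluated in polynomial time [3]. ∎

## 4 Encoding Words in MDPs

**Writers.** Let $\Gamma$ be a finite set of *predicates*. The *ordinary letters* are the subsets of $\Gamma$. There are also two *special letters* $\#$ and $\dashv$, which contain no predicates. We put $a\le b$ if $a=b$, or if both are ordinary and $a\subseteq b$. Words of equal length are compared letter by letter.

A *writer* has finitely many *vertices*, each with a non-empty set of *moves* $(a,X)$. Here $a$ is a letter and $X$ is a non-empty *target set* of vertices. Player 1 chooses a move, the letter $a$ is written, and the next vertex is drawn from $X$. Formally, the writer denotes the MDP with the following states.

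- Each vertex is a Player-1 state, with a successor $[a,X]$ for each of its moves.
- The *letter state* $[a,X]$ is a Player-1 state labeled $\mathsf{let}$, and also labeled $a$ if $a$ is special. Its successors are $[X]$ and the states $z_p$ for $p\in a$.
- The *random state* $[X]$ is probabilistic, with the uniform distribution on $X$.
- The *sink* $z_p$ is an absorbing Player-1 state, and is the only state labeled $p$.

A step into a sink is a *probe*. A play from a vertex that never probes writes an infinite word, one letter every three steps. We reserve a vertex $\mathsf{end}$ whose only move is $(\dashv,\{\mathsf{end}\})$. Through probes, a formula can detect that a letter contains a predicate.

**Properties of words.** A *negation-free property* of infinite words is an LTL formula or a guarded Büchi automaton over the atoms $\Gamma\cup\{\#,\dashv\}$ in which only $\#$ and $\dashv$ may be negated.

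**Lemma 4.** *Let $\mathrm{PQ}$ be either quantifier and $\theta$ a negation-free property. There is a path formula, using only $\mathrm{PQ}$, that holds on a play from a vertex iff the play never probes and writes a word satisfying $\theta$. It belongs to QCTL$^\omega$ in general, and to QCTL$^*$ if $\theta$ is an LTL formula. It belongs to QCTL if $\theta$ is $\Box\beta$ or $\beta\,\mathcal U{\dashv}$ with $\beta$ propositional.*

*Proof.* The formula $\hat p=\mathrm{PQ}(\bigcirc p)$ holds in $[a,X]$ iff $p\in a$. Let $\mathsf{ok}=\bigwedge_{p\in\Gamma}\neg p$.

For an LTL formula, replace $p$ by $\hat p$ and $\bigcirc$ by $\bigcirc{\bigcirc}\bigcirc$. Replace $\theta_1\,\mathcal U\theta_2$ by $(\neg\mathsf{let}\vee\theta_1)\,\mathcal U(\mathsf{let}\wedge\theta_2)$, and likewise for $\mathcal W$. Finally, prefix $\bigcirc$ and conjoin $\Box\mathsf{ok}$.

For an automaton, replace a transition with guard $\beta$ by three consecutive transitions with guards $\mathsf{ok},\hat\beta,\mathsf{ok}$, where $\hat\beta$ is $\beta$ with each $p$ replaced by $\hat p$. In the two QCTL cases, replace $\beta$ by $\mathsf{ok}\wedge(\neg\mathsf{let}\vee\hat\beta)$. ∎

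On non-empty finite words over $2^\Gamma$, let LTL$^+$ denote LTL without negation, with strong and weak next, $\mathcal U$ and $\mathcal W$. For a language $K$ of such words and a special letter $e$, let $K{\cdot}e$ say that the word begins with a member of $K$ followed by $e$. If $K$ is LTL$^+$-definable, then $K{\cdot}e$ is a negation-free LTL property: relativize all operators to the positions before the first special letter.

## 5 Lower Bounds for the Almost-Sure Relations

**Negation-free logic on words.** Let FO$^+$ be first-order logic on words over $2^\Gamma$, with atoms $x\le y$, $x<y$ and $p(x)$, and without negation. In its Ehrenfeucht–Fraïssé game on $(u,v)$, in each round Spoiler picks a position in one word and Duplicator picks one in the other. Duplicator must preserve order and equality of the chosen positions. In addition, each chosen letter of $u$ must be contained in its partner in $v$. We write $u\sqsubseteq_nv$ if Duplicator can survive $n$ rounds. We use three known facts.

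- **(F1)** It is undecidable whether a given regular language over a powerset alphabet is FO$^+$-definable [10].
- **(F2)** If $L$ is not FO$^+$-definable, then for every $n$ there are $u\in L$ and $v\notin L$ with $u\sqsubseteq_nv$ [10, Corollary 3.8].
- **(F3)** Every FO$^+$-definable language is LTL$^+$-definable [11, Theorem 20].

### 5.1 The Restart Construction

Fix $\Sigma\subseteq2^\Gamma$. A *generator* $H$ is a writer that contains $\mathsf{end}$, whose other vertices write only letters of $\Sigma$, together with a non-empty set $V_0\not\ni\mathsf{end}$ of initial vertices. A strategy $\rho$ of $H$ chooses moves depending on the history. Let $W(\rho)\subseteq\Sigma^+$ be the set of words written by runs consistent with $\rho$ from $V_0$ to their first visit of $\mathsf{end}$.

Given $H$ and a complete nondeterministic finite automaton (NFA) $\mathcal N$ over $\Sigma$ with initial state $q_0$, we build a writer with two sides that share $\mathsf{end}$.

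- *Left side.* Take $H$ and add a vertex $s$ with the single move $(\#,V_0)$. Replace each move $(a,X)$ with $a\in\Sigma$ by $(a,X\cup\{s\})$.
- *Right side.* The vertices are the states of $\mathcal N$. A state $q$ has the move $(a,\{q'\})$ for each transition $q\xrightarrow{a}q'$, and the move $(\#,\{q_0\})$. If $q$ is accepting, it also has $(\dashv,\{\mathsf{end}\})$.

The left side can be restarted by chance after each letter of $\Sigma$, and the right side can restart at will. This reduces the comparison of intermediate states to that of the initial states, which is how we control nested quantifiers.

**Lemma 5.**

1. *If $W(\rho)\cap L(\mathcal N)\ne\emptyset$ for every $\rho$, then $s\preccurlyeq_A^\omega q_0$.*
2. *If for all $\rho$ and $n$ there are $u\in W(\rho)$ and $v\in L(\mathcal N)$ with $u\sqsubseteq_nv$, then $s\preccurlyeq_A^*q_0$.*
3. *Suppose that $\emptyset\ne W(\rho)\subseteq K$ for some $\rho$, and $K\cap L(\mathcal N)=\emptyset$. Then Player 1 can ensure $\Diamond(\#\wedge\bigcirc(K{\cdot}{\dashv}))$ almost-surely from $s$, and no word written from $q_0$ has this property.*

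*Proof.* *Items 1 and 2.* Call the sinks and the three states on the cycle through $\mathsf{end}$ *terminal*. Every other state is a *left* or a *right* state. Let $R$ consist of:

- the identity on terminal states, and the pairs $(\mathsf{end},q)$ with $q$ accepting;
- all pairs of a left and a right vertex, and all pairs of a left and a right random state;
- all pairs of a left letter state $[a,X]$ and a right letter state $[b,Y]$ with $a\le b$.

We apply Lemma 1. Let $xRy$, let $\varphi$ be $R$-monotone, and let $\sigma$ ensure $\varphi$ almost-surely from $x$. Every random state reachable from $y$ has one successor, so it suffices to find one play from $y$ that satisfies $\varphi$.

A $\sigma$-path from $x$ that ends in a terminal state has a unique extension to a play. This play has positive probability, so it satisfies $\varphi$. If $x$ is terminal, the play from $x$ is matched from $y$ and we are done.

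Now let $x$ be a left state. Since $\mathcal N$ is complete, every path of left states from $x$ is matched from $y$ by choosing moves with the same letters. If $\sigma$ probes at the end of such a $\sigma$-path, the matching path can make the same probe, and we are again done. So assume that $\sigma$ never probes.

Then there is a $\sigma$-path $hs$ of left states from $x$ to $s$, matched by a path $h'q$ from $y$. After $hs$, and as long as $s$ is not revisited, $\sigma$ induces a strategy $\rho$ of $H$. For every $u\in W(\rho)$ there is a play $\eta_u$ of positive probability that extends $hs$ by writing $\#u{\dashv}^\omega$. Hence $\eta_u\models\varphi$. For every $v\in L(\mathcal N)$ there is a play $\eta'_v$ that extends $h'q$ by writing $\#v{\dashv}^\omega$.

Cut each of these plays into three parts:

- a *head*, consisting of $h$ or $h'$ and the three states that write $\#$;
- one *block* (vertex, letter state, random state) for each letter of $u$ or $v$;
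- an infinite *tail*.

The heads are $R$-related, and so are the tails. Any block of $\eta_u$ with letter $a$ is $R$-related to any block of $\eta'_v$ with letter $b\supseteq a$.

For item 1 choose $u=v$. Then $\eta_uR\eta'_v$, so $\eta'_v\models\varphi$.

For item 2, translate $\varphi$ into an FO$^+$ sentence whose unary predicates are its state subformulas. Let $n$ be the quantifier rank of this sentence, and choose $u\sqsubseteq_nv$. Duplicator plays $n$ rounds on $(\eta_u,\eta'_v)$ as follows. In a head or a tail she answers with the corresponding position. In a block she answers in the block given by her strategy for $(u,v)$, at the same offset. This preserves order and equality, and pairs only $R$-related states. The predicates are $R$-closed, so the usual induction on formulas transfers every FO$^+$ sentence of rank $n$ from $\eta_u$ to $\eta'_v$. Hence $\eta'_v\models\varphi$.

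*Item 3.* Player 1 starts $\rho$ afresh after each visit to $s$. Each attempt almost-surely stops in $s$ or $\mathsf{end}$, and stops in $\mathsf{end}$ with a fixed positive probability. So almost-surely the word ends with $\#u{\dashv}^\omega$ for some $u\in W(\rho)$. From $q_0$, a factor $\#v{\dashv}$ with $v\in\Sigma^*$ can be written only if $v\in L(\mathcal N)$. ∎

### 5.2 The Reductions

**Theorem 4.** *The relation $\preccurlyeq_A^*$ is undecidable, $\preccurlyeq_A^\omega$ is EXPTIME-hard, and $\preccurlyeq_A$ is coNP-hard.*

*Proof.* *Undecidability.* Let $L$ be a regular language over $\Sigma=2^\Gamma$. The empty language is FO$^+$-definable, and adding or removing the empty word does not affect definability. So we may assume $\emptyset\ne L\subseteq\Sigma^+$.

Take a complete deterministic automaton for $L$ with initial state $d_0$ and transition function $\delta$. The generator has a vertex $(d,a)$ for each state $d$ and letter $a$, and $V_0=\{d_0\}\times\Sigma$. The only move of $(d,a)$ writes $a$. Its target set is $\{\delta(d,a)\}\times\Sigma$, together with $\mathsf{end}$ if $\delta(d,a)$ is accepting. The unique strategy $\rho$ has $W(\rho)=L$. Let $\mathcal N$ accept the complement of $L$.

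If $L$ is not FO$^+$-definable, then $s\preccurlyeq_A^*q_0$ by (F2) and Lemma 5(2). If it is definable, then $s\not\preccurlyeq_A^*q_0$ by (F3), Lemma 5(3) with $K=L$, and Lemma 4. Now apply (F1).

*EXPTIME-hardness.* We reduce from acceptance for alternating Turing machines with polynomial space $m$ [5]. We may assume that in each step the existential player picks a bit and then the universal player picks a bit. Each symbol of the next configuration is determined by these bits and three adjacent symbols of the current configuration. All computations halt, and halting configurations repeat forever. The machine accepts iff the existential player can avoid the rejecting state.

All letters are singletons. The generator repeats the following: Player 1 writes $m$ configuration symbols and a bit, and then a random bit is written. Every target set also contains $\mathsf{end}$. The NFA $\mathcal N$ guesses and checks one of three faults: a wrong symbol in the initial configuration, a symbol that does not follow from the previous configuration and the two bits, or the rejecting state. Both objects have polynomial size.

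The set $W(\rho)$ consists of all non-empty prefixes of the sequences produced by $\rho$. Hence some $\rho$ has $W(\rho)\cap L(\mathcal N)=\emptyset$ iff the machine accepts. If it does not accept, then $s\preccurlyeq_A^\omega q_0$ by Lemma 5(1). If it accepts, apply Lemma 5(3) with the regular language $K=\Sigma^+\setminus L(\mathcal N)$. As the letters are singletons, the property in that item is expressed on written words by a negation-free automaton. So $s\not\preccurlyeq_A^\omega q_0$ by Lemma 4.

*coNP-hardness.* Let $f$ be a DNF over $x_1,\dots,x_m$. In the generator Player 1 writes one literal for each variable in order, as singleton letters, and then reaches $\mathsf{end}$. The NFA accepts the words of this form that satisfy $f$, by guessing a term. If $f$ is valid, then $s\preccurlyeq_Aq_0$ by Lemma 5(1).

Otherwise let $\alpha$ falsify $f$, and let $\beta$ be the disjunction of $\#$ and the literals true under $\alpha$. By always writing $\alpha$, Player 1 ensures $\beta\,\mathcal U{\dashv}$ almost-surely from $s$. From $q_0$, the first $\dashv$ is preceded by a satisfying assignment, which contains a literal that is false under $\alpha$. So $s\not\preccurlyeq_Aq_0$ by Lemma 4. ∎

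## 6 Lower Bounds for the Positive Relations

For $\langle\mathsf{Positive}\rangle$, Player 1 can afford a fixed risk finitely often, but not infinitely often. We use this to encode validity of infinite propositional formulas.

### 6.1 The Test Construction

**Regular DNFs.** Let $T$ be a finite set of *tags*, let $\Delta$ be a finite alphabet disjoint from $\{0,1\}$, and let $\Gamma=T\times(\Delta\cup\{0,1\})$. A *variable* is a pair $(r,w)\in T\times\Delta^+$, and an *assignment* $\alpha$ maps variables to $\{0,1\}$. The *literal* $(r,w,b)$ is true if $\alpha(r,w)=b$. Its *code* is the word
$$\{(r,w_1)\}\cdots\{(r,w_{|w|})\}\,\{(r,b)\}.$$

A *term* is a non-empty set of literals with codes of equal length and pairwise distinct tags. Its code is the letter-wise union of their codes, and it is true if all its literals are. A *regular DNF* is a non-empty set of terms whose codes form a regular language. It is given by an NFA $\mathcal N$ with initial state $q_0$ and no useless states. It is *valid* if every assignment makes some term true.

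**The writer.** The *left side* repeatedly draws a variable and lets Player 1 announce its value. Its vertices are $s$, the pairs $(r,d)\in T\times\Delta$, and $?_r$ for $r\in T$.

- The vertex $s$ has the move $(\#,T\times\Delta)$.
- The vertex $(r,d)$ has the move $(\{(r,d)\},(\{r\}\times\Delta)\cup\{?_r\})$.
- The vertex $?_r$ has the moves $(\{(r,b)\},\{s\})$ for $b=0,1$.

The *right side* contains a copy $v'$ of each left vertex $v$, with a move $(a,X')$ for each move $(a,X)$ of $v$. The one exception is $t=s'$, whose move is $(\#,(T\times\Delta)'\cup\{q_0\})$. The right side also contains $\mathsf{end}$ and the *test vertices*. These are the states of $\mathcal N$ and vertices $f_{r,b}$ for $r\in T$ and $b\in\{0,1\}$, with the following moves.

- For each transition $q\xrightarrow{a}q_1$ with $a\subseteq T\times\Delta$, the vertex $q$ has the move $(a,\{q_1\})$. For each letter $e$ leading from $q_1$ to an accepting state, it also has $(a,\{f_{r,b}\mid(r,b)\in e\})$.
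- The vertex $f_{r,b}$ has the move $(\{(r,b)\},\{t\})$.
- Every test vertex has a *risky move* $(a,X'\cup\{\mathsf{end}\})$ for every move $(a,X)$ of the left side.

A run from $q_0$ to $t$ without risky moves is a *test*. In a test, Player 1 chooses a term and writes all but the last letter of its code. Then a literal $(r,w,b)$ of the term is drawn at random, and $\{(r,b)\}$ is written. The resulting word is above the code of this literal in the order $\le$, and above the code of no other literal.

**Lemma 6.** *If the regular DNF is valid, then $s\preccurlyeq_P^\omega t$.*

*Proof.* Let $R$ relate every left vertex to its copy and to all test vertices, and every sink to itself. For a left random state $[X]$ and a right one $[Y]$, put $[X]R[Y]$ if every vertex of $X$ is related to some vertex of $Y$. Put $[a,X]R[b,Y]$ if in addition $a\le b$. Then $R$ is a simulation: a move is answered by its copy at a copied vertex, and by its risky version at a test vertex.

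We apply Lemma 1. Let $xRy$ and $x\models\langle\mathsf{Positive}\rangle\varphi$, where $\varphi$ is $R$-monotone. Take $C,c_0,F$ and a BSCC $B$ meeting $F$ from Lemma 2. Match from $y$ the projection of a path from $c_0$ into $B$. Player 1 can follow the matching path with positive probability.

If $B$ lies over a sink, both plays stay in that sink and we are done. Otherwise $B$ contains no probe. Extend both paths until they end in vertices. If the right vertex is a test vertex, extend them by one more move, using its risky version and the copy of the next left vertex. We have thus reached, with positive probability, a pair $(c,\pi(c)')$ with $c\in B$. It remains to match almost-surely a path of $B$ from $c$ that visits $F$ infinitely often.

Player 1 keeps $c$ as memory and plays the copy of the move chosen at $c$. There are two cases.

- *A copy $v'$ is drawn.* He advances $c$ by three steps, to the corresponding state over $v$.
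- *The vertex $q_0$ is drawn.* Then $\pi(c)=s$. Let $\alpha_c(r,w)$ be the value that $\sigma_c$ announces if $(r,w)$ is the first variable drawn. By validity some term is true under $\alpha_c$, and Player 1 runs the test for a fixed such term. Suppose that the literal $(r,w,b)$ is drawn. On returning to $t$, he advances $c$ along the path of $B$ that draws $(r,w)$, announces its value, and returns to a state over $s$.

In the second case $\alpha_c(r,w)=b$, so after $\#$ the path of $B$ writes the code of $(r,w,b)$. The path on the right matches it. Indeed, its letters are at least as large, and its intermediate vertices are test vertices. Each of its target sets contains a test vertex, except for the last one, $\{t\}$, which is paired with $\{s\}$.

The successive memory values form a finite Markov chain on the states of $B$ over vertices. From each such state, every three-step path of $B$ is followed with positive probability. As $B$ is strongly connected, almost-surely all these paths are followed infinitely often. Hence $F$ is visited infinitely often. ∎

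Call $\alpha$ *LTL-definable* if for every tag $r$ the language $L_r=\{w\,\alpha(r,w)\mid w\in\Delta^+\}$ is definable in ordinary LTL on finite words.

**Lemma 7.** *Suppose that $\alpha$ makes no term true.*

1. *If $\alpha$ is LTL-definable, then $s\not\preccurlyeq_P^*t$.*
2. *If $\alpha(r,w)$ depends only on $r$ and $\mathcal N$ is acyclic, then $s\not\preccurlyeq_Pt$.*

*Proof.* *Item 1.* Call a play *correct* if it never probes and writes $\#u_1\#u_2\cdots$, where each $u_i$ is above the code of a true literal. From $s$, Player 1 obtains a correct play almost-surely by announcing the values of $\alpha$.

Fix any strategy from $t$, and let $N$ be the number of vertices. Consider a history in which $\#$ has just been written. If the move was risky, $\mathsf{end}$ is drawn with probability at least $1/N$. Otherwise $q_0$ is drawn with probability at least $1/N$. From $q_0$ the strategy determines the play, and one of the following happens.

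- Player 1 probes, or stays among the states of $\mathcal N$ forever. The play is incorrect.
- He makes a risky move. Unless he then probes, $\mathsf{end}$ is drawn with probability at least $1/N$.
- He completes the choice of a term. With probability at least $1/N$ a false literal is drawn. He must then probe, make a risky move, or finish a test that makes the play incorrect.

So after every $\#$, the conditional probability of an incorrect play is at least $N^{-3}$. By Lévy's zero-one law, this conditional probability tends to 0 along almost every correct play. Correct plays write $\#$ infinitely often, so they have probability 0.

It remains to express correctness. Put a formula for $L_r$ in negation normal form, and replace each negated symbol by the disjunction of the other symbols. Then replace each symbol $d\in\Delta\cup\{0,1\}$ by the predicate $(r,d)$, and conjoin $\Box\bigvee_d(r,d)$. The disjunction over all $r$ defines an LTL$^+$ language $K$.

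Every letter of our writer contains at most one predicate with each tag. So a word of such letters lies in $K$ iff it is above the code of a true literal. Correctness is therefore expressed by $\#\wedge\Box(\neg\#\vee\bigcirc(K{\cdot}\#))$, and Lemma 4 applies.

*Item 2.* Let $\beta$ be the disjunction of $\#$, all predicates in $T\times\Delta$, and the predicates $(r,\alpha(r))$. From $s$, Player 1 can ensure $\Box\beta$. Since $\mathcal N$ is acyclic, under any strategy from $t$ almost every play that avoids the sinks and $\mathsf{end}$ writes $\#$ infinitely often. By the case analysis above, after every $\#$ the play probes or violates $\Box\beta$ with conditional probability at least $N^{-3}$. So a word satisfying $\Box\beta$ is written with probability 0, and Lemma 4 applies. ∎

### 6.2 The Reductions

**Theorem 5.** *No relation that lies between $\preccurlyeq_P^\omega$ and $\preccurlyeq_P^*$ on every finite MDP is decidable. The relation $\preccurlyeq_P$ is coNP-hard.*

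*Proof.* *Undecidability.* No decidable set separates the deterministic Turing machines that accept the empty input from those that halt and reject it. We may assume that a machine has a one-way infinite tape, never leaves its left end, and changes its control state at every step.

Let $T$ be the set of control states, and let $\Delta$ consist of the tape symbols with and without a head mark. A configuration on $n$ cells is then a variable $\gamma=(r,w)$ with $|w|=n$. Write $\gamma\vdash\gamma'$ for a step of the machine that stays within these $n$ cells. Take the terms

- $\{(\gamma,0)\}$, for the initial configuration $\gamma$ of each length;
- $\{(\gamma,1),(\gamma',0)\}$, for all $\gamma\vdash\gamma'$;
- $\{(\gamma,1)\}$, for all rejecting configurations $\gamma$.

The tags within a term are distinct. A step changes a configuration only locally, so the codes form a regular language, and an NFA for it is computable.

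An assignment makes no term true iff its true variables include the initial configurations, are closed under $\vdash$, and include no rejecting configuration. If the machine rejects, no such assignment exists, since the rejecting run fits on some number of cells. Lemma 6 then gives $s\preccurlyeq_P^\omega t$.

If the machine accepts, let $\alpha(\gamma)=1$ iff $\gamma$ is reachable from the initial configuration of its length. Then no term is true. The run is finite, so for each $r$ the set $\{w\mid\alpha(r,w)=1\}$ is a finite union of languages $w_0\,\mathsf{blank}^*$. Hence $\alpha$ is LTL-definable, and Lemma 7(1) gives $s\not\preccurlyeq_P^*t$. A decidable intermediate relation would thus separate the two sets of machines.

*coNP-hardness.* Take a propositional DNF whose terms are non-empty and have no repeated variable. Let $T$ be its set of variables, let $\Delta=\{*\}$, and identify $r$ with $(r,*)$. This gives a regular DNF with an acyclic NFA of polynomial size. If the DNF is valid, apply Lemma 6. Otherwise extend a falsifying assignment so that it depends only on the tag, and apply Lemma 7(2). ∎

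## 7 Logical Equivalences

**Proposition 3.** *For each of the six single-quantifier fragments, refinement reduces in polynomial time to equivalence.*

*Proof.* Given $s$ and $t$, add equally labeled Player-1 states $x,y$ with $E(x)=\{s,t\}$ and $E(y)=\{t\}$. Proposition 1 gives $y\preccurlyeq x$. If $x\preccurlyeq y$, the formulas $\mathrm{PQ}(\bigcirc\psi)$ give $s\preccurlyeq t$.

Conversely, let $s\preccurlyeq t$. We apply Lemma 1 to $R={\preccurlyeq}\cup\{(x,y)\}$. Let $\varphi$ be $R$-monotone with $x\models\mathrm{PQ}(\varphi)$. Evaluating the first step of $\varphi$ at $x$ gives a formula $\varphi'$ of the same fragment such that $x\eta\models\varphi$ iff $\eta\models\varphi'$. In QCTL, $\varphi'$ is either $\varphi$ or a state formula, and in the latter case we read $\mathrm{PQ}(\varphi')$ as $\varphi'$.

One of $s,t$ satisfies $\mathrm{PQ}(\varphi')$, and hence $t$ does. So Player 1 can achieve $\varphi$ from $x$ by moving to $t$. By monotonicity the same strategy works from $y$. ∎

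Equivalence is decided by two refinement checks, so the upper bounds carry over as well. Theorem 1 now follows from Theorems 3–5 and Propositions 1–3.

**Concluding remarks.** The efficiency of combined simulation depends on having both quantifiers. With one quantifier, all six relations are at least coNP-hard and three are undecidable. Since model checking is decidable, in those three cases no computable function of the MDP bounds the size of a smallest distinguishing formula. For probability-1 specifications, almost-sure simulation is a decidable test that is exact for automata path formulas and accepts more refinements than combined simulation. We leave open whether it admits a compositional abstraction-refinement procedure like that of [6].
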